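# The Complexity of Rounding Passenger Loads in Fair Transit Resource Allocation

Claude

*Autonomous unpublished manuscript*

This paper studies the cost of keeping passenger loads integral in the Distributionally robust Fair transit Resource Allocation model (DrFRAM) of Sun et al. (2023), with all numbers encoded in binary. We show that dividing identical buses between two routes is NP-hard for every fixed rational alighting rate $a\in(0,1)$ and every positive weight on the abandon rate. With continuous loads, the same problem is solvable in polynomial time. We then classify the finite sets of rational alighting rates for which the load recursion of a route can be convexified. If the nonzero retention rates $1-a$ are powers of one unit fraction, the convex hull has a linear extended formulation of size polynomial in the number of stops, the seats per bus, and the logarithm of the fleet size. For every other set and a suitable fixed bus size, linear optimization is NP-hard, and no polynomial-size linear or semidefinite formulation exists. Both lower bounds persist for the linear load inequalities alone, with alighting rates $1/2$ and $1/3$. Consequently, integer programming is NP-hard for bidiagonal matrices with entries at most 3 in absolute value. All our hard instances have exponentially large route capacities.

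*Key words*: Transit Resource Allocation, Integer Rounding, Convex Hull, Extended Formulations, Computational Complexity

## 1. Introduction

When ridership is low, a fraction of a passenger is not negligible. Sun et al. (2023) therefore round up the number of passengers who stay on board at each stop. In their experiments, dropping integrality lowers the objective value by about 14% and the solution time by only about 15%, so rounding appears to be cheap.

To strengthen their mixed-integer formulation, they write the number of buses in binary and derive the convex hulls of two substructures. The load recursion, which links consecutive stops, is not among them. This paper asks whether that recursion can be convexified too, and how much of the difficulty of the model is caused by rounding. The first answer depends on the arithmetic of the alighting rates. For example, a compact hull exists if half of the passengers alight at every stop, but not if a third do.

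### 1.1. Literature Reviews

Sun et al. (2023), building on Hadas and Shnaiderman (2012), proved DrFRAM NP-hard by a reduction from Partition. Their instances have two bus types, one scenario, and many one-stop routes, so rounding plays no role. Ours have one bus type, two routes, and many scenarios.

The closest polyhedral work concerns the mixing set (Günlük and Pochet 2001), in which one variable is rounded to several capacities. The case of divisible capacities is tractable and has compact formulations (Zhao and de Farias 2008, Conforti et al. 2008, Conforti and Zambelli 2009). The general case is NP-hard (Eisenbrand and Rothvoß 2009). Our tractable case is a relative of the divisible one, and it uses the standard passage from dynamic programs to flows (Martin et al. 1990). Our hard cases differ in that the roundings are nested and the rates come from a fixed finite set. The dividing line resembles the one in Cobham's (1969) theorem on automata in two bases.

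Lagarias (1985) proved that monotone integer programs with two variables per inequality are NP-complete, using large coefficients. Briański et al. (2025) proved NP-hardness when each variable occurs in at most two consecutive equations and the entries are at most 8, and they asked about smaller entries. Their reduction, like ours, plays coprime bases against each other. McFarland (2026, Section 7.2) noted that their rows have more than two nonzero entries. He raised the case of two nonzeros per row, bounded entries, and large domains, even when the underlying graph is a tree.

### 1.2. Summary of Main Contributions

(i) We give a complete dichotomy for the convex hull of one route, over all finite sets of rational alighting rates and for suitable fixed bus sizes (Propositions 2 and 3). Its negative side also covers the inequality form of the recursion used in mixed-integer formulations.

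(ii) We prove that rounding alone makes DrFRAM NP-hard. This holds for two routes, one bus type, any fixed rational alighting rate in $(0,1)$, and any positive abandon weight (Propositions 1 and 4).

(iii) We prove that the linear load inequalities have no compact hull for alighting rates $1/2$ and $1/3$ (Proposition 5). This gives NP-hardness in McFarland's setting already on a path, and it lowers the bound of Briański et al. from 8 to 3 (Corollary 2).

The fleet size enters through its logarithm, as it does in the binarized formulation. Each problem below is solvable in time polynomial in the capacity, by enumeration or dynamic programming. Our results thus limit exact methods that scale with the number of bits. They do not say that small fleets are hard.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$, and $\mathbb I(\cdot)$ is the indicator function. Fractions $p/q$ are in lowest terms. The size of an extended formulation is its number of inequalities in the linear case and its matrix order in the semidefinite case.

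*Organization.* Section 2 states the model, and Section 3 shows what a route can compute. Sections 4, 5, and 6 treat contributions (i), (ii), and (iii), and Section 7 concludes. The longer proofs are in Appendix A.

## 2. Model Formulation

There are $\eta$ buses with $c$ seats each. At stop $j\in[J]$ of a route, a rational fraction $a_j\in[0,1]$ of the load alights and $\lambda_j\ge1$ passengers arrive, where $\lambda_j$ is an integer. We call $r_j=1-a_j$ the *retention rate*. With $n$ buses, the route has capacity $C=cn$, and its loads satisfy

$$L_0=0,\qquad \bar L_j=\lceil r_jL_{j-1}\rceil,\qquad L_j=\min\{C,\ \bar L_j+\lambda_j\}.\tag{1}$$

The utilization rate at stop $j$ is $L_j/C$, and the abandon rate is $(1-(C-\bar L_j)/\lambda_j)_+$. Given $N$ scenarios for two routes and a rational weight $\omega\ge0$, consider

$$\min_{n_1,n_2\in\mathbb Z}\Big\{\frac1N\sum_{i\in[N]}\big(E_1^i+\omega E_2^i\big):\ n_1,n_2\ge1,\ n_1+n_2\le\eta\Big\},\tag{2}$$

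where $E_1^i$ and $E_2^i$ are the largest utilization and abandon rates over both routes in scenario $i$. This is DrFRAM with two routes, one bus type, and Wasserstein radius zero. *Continuous loads* are obtained by deleting the ceiling in (1).

The *route set* and its upward closure are

$$X=\{(n,\boldsymbol L(cn)):n\in[\eta]\},\qquad X^\uparrow=X+(\{0\}\times\mathbb R_+^J).$$

A *monotone relaxation* is any set $Y$ with $X\subseteq Y\subseteq X^\uparrow$. Replacing the last equality in (1) by "$\ge$", as Sun et al. (2023) do in their constraints (8), gives such a set, because the right-hand side is nondecreasing in $L_{j-1}$.

**Lemma 1** *With rounded or continuous loads, $L_j$, $\bar L_j$, $C-L_j$, and $C-\bar L_j$ are nondecreasing in the integer $C$. Moreover, $\max_jL_j/C=\min\{1,D/C\}$, where $D$ is the peak load at infinite capacity.*

*Proof:* On the integers, $x\mapsto\lceil rx\rceil$ is nondecreasing and 1-Lipschitz. So is $x\mapsto rx$ on the reals. The first claim follows by induction on $j$. If $D\le C$, no load is truncated. Otherwise, the first truncated load equals $C$. □

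Hence we may always take $n_1+n_2=\eta$ in (2).

**Proposition 1** *With continuous loads, problem (2) is solvable in polynomial time.*

*Proof:* Let $n_1=n$ and $n_2=\eta-n$. By induction, $L_j$ is the minimum of at most $j+1$ affine functions of $C$. Thus each $E_2^i$ is built by minima and maxima from polynomially many affine functions of $n$. By Lemma 1, $E_1^i=\min\{1,\max\{D_1^i/(cn),D_2^i/(c(\eta-n))\}\}$.

Cut $[1,\eta-1]$ at all crossing points of these functions within each $E_1^i$ and $E_2^i$. On each of the polynomially many pieces, the objective is $\alpha/n+\alpha'/(\eta-n)$ plus an affine function, with $\alpha,\alpha'\ge0$. It is therefore convex there, and bisection finds its integer minimum. □

### 2.1. The Correlation Polytope

Let $V_m=\{(b_ib_j)_{1\le i\le j\le m}:\boldsymbol b\in\{0,1\}^m\}$. We use the following facts.

(F1) Max-Cut and Subset Sum are NP-hard (Karp 1972).

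(F2) Every linear extended formulation of $\operatorname{conv}(V_m)$ has size at least $1.5^m$ (Kaibel and Weltge 2015, sharpening Fiorini et al. 2015). Every semidefinite one has size $2^{\Omega(m^{2/13})}$ (Lee et al. 2015). Passing to an exposed face or an affine image does not increase the required size.

(F3) For $m\ge2$, one can construct in polynomial time positive integers $v_1,\dots,v_M,T$ such that an affine map with integer coefficients sends

$$S=\Big\{\boldsymbol y\in\{0,1\}^M:\sum_{i\in[M]}v_iy_i=T\Big\}\tag{3}$$

onto $V_m$.

Fact (F3) is standard (cf. Avis and Tiwary 2015). For $i<j$, the binary equation $b_i+b_j+2u_{ij}+u'_{ij}=3$ is solvable for every $\boldsymbol b$ and forces $b_ib_j=1-u_{ij}$. Multiplying these equations by distinct powers of 6 and adding them gives one equivalent equation.

## 3. Model Properties

A finite set $R$ of rational retention rates is *single-base* if, for some integer $q\ge2$, each nonzero element of $R$ equals $q^{-e}$ with $e\in\mathbb Z_+$.

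In this section, we fix a finite set $R\subset(0,1)$ of rationals with largest denominator $H$, a rate $r_0\in R$, and a bus size $c$ with

$$c\ge H^3+H^2,\qquad \kappa:=r_0c\in\mathbb Z.\tag{4}$$

A *letter* is a pair $(p/q,\beta)$ with $p/q\in R$ and offset $\beta\in\{0,\dots,q-1\}$. It acts on integers by $x\mapsto\lfloor(px+\beta)/q\rfloor$. For a word $w$, let $f_w$ apply its letters from left to right, so that the empty word gives the identity. Note that $0\le f_w(x)\le x$ for $x\ge0$. A *load form* is a rational linear combination of functions $f_w$ plus a constant.

Suppose $D$ is a product of denominators of unit fractions in $R$, and $0\le\beta<D$. Then $\lfloor(x+\beta)/D\rfloor=f_w(x)$, where the offsets of $w$ are the mixed-radix digits of $\beta$. For $1\le\beta\le D$, we have

$$\mathbb I(x\bmod D\ge\beta)=\lfloor(x+D-\beta)/D\rfloor-\lfloor x/D\rfloor.\tag{5}$$

So the indicator that $x\bmod D$ lies in a given interval is a load form, with words of length $O(\log D)$.

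We first show that a stretch of stops can evaluate any word.

**Lemma 2** *For each word $w$ of length $k\ge1$, there is a sequence of $k+2$ stops with rates in $R$, called the leg of $w$, with the following properties for all $n\in[\eta]$ and any incoming load. The first stop has $c\eta$ arrivals and fills the route. No passenger is left behind at the other stops. The final load is $f_w(\kappa n)+H^2$.*

*Proof:* Let the letters be $(p_j/q_j,\beta_j)$, and let $x_0=\kappa n,x_1,\dots,x_k$ be the successive values of the word. Set $t_k=H^2$. For $j\in[k]$, let $t_{j-1}$ be the least integer that is at least $H^2$ and satisfies $p_jt_{j-1}+q_j-1\equiv\beta_j\pmod{q_j}$. Then $t_{j-1}<H^2+H$, and

$$\Big\lceil\frac{p_j}{q_j}(x_{j-1}+t_{j-1})\Big\rceil=x_j+\tau_j,\qquad \tau_j:=\Big\lceil\frac{p_j}{q_j}t_{j-1}\Big\rceil\le H^2-1.\tag{6}$$

The first two stops have rate $r_0$, with $c\eta$ and $t_0$ arrivals. They are followed, for $j\in[k]$, by a stop with rate $p_j/q_j$ and $t_j-\tau_j\ge1$ arrivals. The loads are then $C,\,x_0+t_0,\dots,x_k+t_k$. Truncation occurs only at the first stop, since $x_j\le x_0$ and $C-x_0\ge c/H\ge H^2+H$. □

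Transit objectives penalize loads and never reward them. The next lemma removes this restriction.

**Lemma 3** *Given a finite nonempty set $\mathcal W$ of nonempty words, one can compute in polynomial time a set $\mathcal W'\supseteq\mathcal W$ of nonempty words and rationals $\mu_w>0$ with*

$$\sum_{w\in\mathcal W'}\mu_wf_w(x)=x\qquad\forall x\in\mathbb Z.\tag{7}$$

*Consequently, every load form whose nonempty words lie in $\mathcal W$ can be rewritten in polynomial time as*

$$\nu_0+\sum_{w\in\mathcal W'}\nu_wf_w(x)-\rho x,\qquad\text{with }\rho>0\text{ and all }\nu_w>0.\tag{8}$$

*Proof:* Hermite's identity $\sum_{\beta=0}^{q-1}\lfloor(px+\beta)/q\rfloor=px$ expresses any $f_v$ as $1/p$ times the sum over the $q$ extensions of $v$ by a letter of rate $p/q$. Fix $w\in\mathcal W$. Start from the empty word and expand the proper prefixes of $w$ in turn. This writes $x$ as a positive combination of at most $H|w|$ nonempty words, including $w$. Averaging over $\mathcal W$ gives (7). Adding a large multiple of $\sum_w\mu_wf_w(x)-x$ to a load form gives (8). □

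The key property is that load forms can multiply bits of the single integer $n$. Its proof is in Appendix A.1.

**Lemma 4** *Suppose $R$ is not single-base. Given $m\ge2$, one can construct in time polynomial in $m$ a fleet size $\eta$ and integer-valued load forms $h\ge0$ and $\boldsymbol g=(g_{ij})_{i\le j}$ such that*

$$\{\boldsymbol g(\kappa n):n\in[\eta],\ h(\kappa n)=0\}=V_m.$$

*If $R$ contains a rate $p/q$ with $p\ge2$, one can take $\eta=O(q^m)$.*

For a graph $G=([m],E)$, define the load form

$$g_G=\Gamma h-\sum_{ij\in E}(g_{ii}+g_{jj}-2g_{ij}).\tag{9}$$

Here $\Gamma$ exceeds the absolute value of the sum for all $n\in[\eta]$. Since $0\le f_w(x)\le x$, such a $\Gamma$ is easy to compute. Then $-\min_{n\in[\eta]}g_G(\kappa n)$ is the size of a maximum cut of $G$.

## 4. Convexification of the Route Set

### 4.1. Single-Base Rates

**Proposition 2** *Fix a single-base set $R\subset[0,1]$. For every route with rates in $R$, the sets $\operatorname{conv}(X)$ and $\operatorname{conv}(X^\uparrow)$ have linear extended formulations of size $O(cJ^2(J+\log(c\eta)))$. These can be constructed in time polynomial in $c$ and the encoding length.*

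*Proof:* By Lemma 1, each set $\{n\in[\eta]:L_j(cn)=cn\}$ is an initial segment, which bisection finds. So $[\eta]$ splits into at most $J+1$ intervals, on each of which the set of full stops is fixed.

Fix one interval, with capacities from $C^-$ to $C^+$. By induction on $j$, each $L_j$ is either constant there or equal to $\lfloor(C+\beta_j)/q^{e_j}\rfloor$, for integers $\beta_j\ge0$ and $e_j=O(J)$.

Take the least $P\ge\max_je_j$ with $q^P>c\eta$, and write $C=\sum_{t<P}d_tq^t$ in base $q$. Let $\mathcal B$ consist of the $\beta_j$ together with $\beta^-=q^P-C^-$ and $\beta^+=q^P-C^+-1$. For $\beta\in\mathcal B$, define the carry

$$k_t(\beta)=\mathbb I\big((C\bmod q^t)+(\beta\bmod q^t)\ge q^t\big).$$

The *state* at position $t$ consists of these carries and the residue of $C\bmod q^t$ modulo $c$. The state and the digit $d_t$ determine the next state. All carries are nondecreasing in $C\bmod q^t$, so at most $c(J+3)$ states are reachable at each position.

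These states form a layered digraph whose arcs are labeled by digits. A path represents a multiple of $c$ in $[C^-,C^+]$ exactly when it ends with residue 0, $k_P(\beta^-)=1$, and $k_P(\beta^+)=0$. Both $n=C/c$ and

$$L_j=\sum_{t\ge e_j}d_tq^{t-e_j}+\lfloor\beta_j/q^{e_j}\rfloor+k_{e_j}(\beta_j)$$

are linear in the incidence vector of the path, as are the constant loads. Join the digraphs of all intervals in parallel between a source and a sink. The unit flow polytope is the convex hull of the paths, so it maps onto $\operatorname{conv}(X)$. Adding $J$ nonnegative variables gives $\operatorname{conv}(X^\uparrow)$. □

### 4.2. All Other Rates

Deleting 0 and 1 from $R$ does not affect whether it is single-base. The next result therefore completes the classification.

**Proposition 3** *Fix a finite set $R\subset(0,1)$ of rationals that is not single-base, and a bus size $c$ satisfying (4). For routes with rates in $R$ and any choice of monotone relaxation $Y$, the following hold.*

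*(i) Minimizing $\sum_j\nu_jL_j-\rho n$ over $Y$ is NP-hard, even for $\boldsymbol\nu\ge\boldsymbol0$ and $\rho>0$.*

*(ii) For some $\epsilon>0$ and infinitely many routes, every linear or semidefinite extended formulation of $\operatorname{conv}(Y)$ has size at least $2^{\ell^\epsilon}$, where $\ell$ is the encoding length of the route.*

*(iii) If $R$ contains $p/q$ with $p\ge2$, then on these routes every linear extended formulation has size $\Omega(\eta^{\log_q1.5})$.*

*Proof:* Apply Lemma 3 to the nonempty words occurring in the forms of Lemma 4. Concatenate the legs of all $w\in\mathcal W'$ into one route, whose encoding length is polynomial in $m$. Let $z_w$ be the load variable at the end of leg $w$, minus $H^2$. By Lemma 2, $z_w\ge f_w(\kappa n)$ on $Y$, with equality on $X$.

For (i), write $g_G$ in the form (8). The minimum of $\nu_0+\sum_w\nu_wz_w-\rho\kappa n$ over $Y$ equals $\min_ng_G(\kappa n)$, which solves Max-Cut.

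For (ii) and (iii), identity (7) shows that $\sum_w\mu_wz_w\ge\kappa n$ is valid for $Y$. It is tight exactly when $z_w=f_w(\kappa n)$ for all $w$. On the resulting face, $h$ and $\boldsymbol g$ are affine in $(n,\boldsymbol z)$, and $h\ge0$ is valid. The map $\boldsymbol g$ sends the subface $h=0$ onto $\operatorname{conv}(V_m)$. Now apply (F2). □

Listing the $\eta$ points of $X$ gives a formulation of size $\eta$. Part (iii) shows that, in the worst case, this is optimal up to a fixed power.

**Corollary 1** *Suppose all stops share a fixed rational alighting rate $a$. Then $\operatorname{conv}(X)$ has polynomial-size linear extended formulations for every fixed $c$ if and only if $a=1$ or $a\in\{0,\frac12,\frac23,\frac34,\dots\}$.*

For example, $a=1/3$ with 60-seat buses is hard. The alighting rates $1/2$ and $2/3$ are each tractable, but routes that use both are hard.

## 5. Computational Complexity of DrFRAM with Two Routes

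The objective of DrFRAM also takes a maximum over stops. This makes even the single-base rates hard.

**Proposition 4** *Fix a rational $a\in(0,1)$, write $1-a=p/q$, and fix a rational $\omega>0$. Problem (2) is NP-hard even when $c=q^4$ and every stop has alighting rate $a$ in every scenario.*

In the proof (Appendix A.2), each scenario evaluates one or two words and reports the result through its abandon rate. The second route only supplies a linear price for buses.

The restrictions on $a$ and $\omega$ are necessary unless P = NP. If $a\in\{0,1\}$, nothing is rounded and Proposition 1 applies. If $\omega=0$, its proof applies by Lemma 1.

## 6. Convexification of the Linear Load Inequalities

The legs of Lemma 2 use the minimum in (1) to restore the load to $C$. One might therefore hope to convexify the recursion once the capacity is fixed and the model is branched so that nobody is left behind. What remains is

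$$U=\{\boldsymbol L\in\mathbb Z^J:\ r_jL_{j-1}+\lambda_j\le L_j\le C,\ \forall j\in[J]\},\qquad L_0=0.$$

The next result, proved in Appendix A.3, rules this out.

**Proposition 5** *Let $a_j\in\{1/3,1/2\}$ and $\lambda_j\le11$ for all $j$. Linear optimization over $U$ is NP-hard. For some $\epsilon>0$ and infinitely many instances, every linear or semidefinite extended formulation of $\operatorname{conv}(U)$ has size at least $2^{\ell^\epsilon}$, where $\ell$ is the encoding length.*

The same construction gives two statements about general integer programs.

**Corollary 2** *With variable bounds encoded in binary, the following problems are NP-hard.*

*(i) Minimizing a linear function over the integer points with $\boldsymbol{Ax}\ge\boldsymbol b$ and $\boldsymbol l\le\boldsymbol x\le\boldsymbol u$, where row $j$ of $\boldsymbol{Ax}$ is either $3x_j-2x_{j-1}$ or $2x_j-x_{j-1}$.*

*(ii) Deciding whether $\boldsymbol{Ax}=\boldsymbol b$, $\boldsymbol l\le\boldsymbol x\le\boldsymbol u$ has an integer solution, where the entries of $\boldsymbol A$ are integers of absolute value at most 3 and each column has its nonzeros in at most two consecutive rows.*

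## 7. Conclusion

Rounding the passenger load turns a polynomial-time allocation problem into an NP-hard one. It also rules out a general compact convexification of a route unless the retention rates are single-base. Our classification is complete for the route set $X$, but not for $U$. In particular, we do not know the complexity of optimizing over $U$ when every alighting rate is $1/3$. We also leave open whether the bound 3 in Corollary 2(ii) can be lowered to 2.

## Appendix A: Proofs

### A.1. Proof of Lemma 4

*Proof:* There are two cases.

**Case 1: $R$ contains $p/q$ with $p\ge2$.** We use only this rate and identify a word with its list of offsets. Let

$$x_0=x,\qquad x_j=\lfloor px_{j-1}/q\rfloor,\qquad d_j=px_{j-1}-qx_j\in\{0,\dots,q-1\}.$$

The $d_j$ are digits in a rational base, as in Akiyama et al. (2008). Adding $q^k$ to $x$ leaves $d_1,\dots,d_k$ unchanged, and

$$p^kx\equiv\sum_{j\le k}d_jp^{k-j}q^{j-1}\pmod{q^k}.$$

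Hence $x\bmod q^k\mapsto(d_1,\dots,d_k)$ is a bijection.

Fix $e$ with $2^e\ge\kappa$, and let $\eta=q^{e+m}$. Since $\gcd(\kappa,\eta)$ divides $q^e$, the numbers $x=\kappa n$ with $n\in[\eta]$ include every multiple of $q^e$ modulo $q^{e+m}$. These multiples are exactly the residues with $d_1=\dots=d_e=0$. So the digits $b_i:=d_{e+i}$, $i\in[m]$, take every combination of values.

For a word with offsets $\beta_1,\beta_2,\dots$, let $\Delta_j$ be its value after $j$ letters minus $x_j$. Each $\Delta_j$ is a load form, and

$$\Delta_0=0,\qquad \Delta_j=\lfloor(p\Delta_{j-1}+d_j+\beta_j)/q\rfloor.$$

Leading zero offsets keep $\Delta_j=0$. Thus $e+i-1$ zeros followed by the offset $q-2$ give $\mathbb I(b_i\ge2)$. Let $h$ be the sum of these $m$ indicators, so that $h=0$ exactly when $\boldsymbol b\in\{0,1\}^m$.

For $\Delta_{j-1},d_j\in\{0,1\}$, the inequalities $2\le p<q$ give three operations:

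| Offset $\beta_j$ | Value of $\Delta_j$ |
|---|---|
| $q-1$, when $\Delta_{j-1}=0$ | $d_j$ |
| $q-2$ | $\Delta_{j-1}$ |
| $q-p-1$ | $\Delta_{j-1}d_j$ |

For $i<j$, take $e+i-1$ zeros, then $q-1$, then $j-i-1$ copies of $q-2$, and finally $q-p-1$. This word reads $b_i$, stores it, and multiplies it by $b_j$. Let $g_{ij}$ be its final $\Delta$, and let $g_{ii}=d_{e+i}$. These forms have the required property.

**Case 2: all rates in $R$ are unit fractions.** If all denominators had proportional vectors of prime exponents, they would be powers of one integer. So $R$ contains $1/q$ and $1/q'$ whose exponent vectors are not proportional.

Among the primes dividing $q'$, choose $\pi$ to minimize $\alpha/\alpha'$, where $\alpha$ and $\alpha'$ are the exponents of $\pi$ in $q$ and $q'$. Then $A=q^{\alpha'}/q'^{\,\alpha}$ is an integer, $A\ge2$, and $\pi\nmid A$.

Take the instance (3) from (F3). Let $k$ be least with $2^k>\kappa(T+\sum_iv_i)$, and write $q'^{\,k}=BB'$ with $B=\pi^{\alpha'k}$. Let $W=A^t$ be the least power of $A$ exceeding $\kappa q'^{\,k}$. Since $W$ is coprime to $B$, we can compute $\gamma_i'\in[B]$ with $\gamma_i'W^{i-1}\equiv v_i\pmod B$. Put $\gamma_i=\kappa B'\gamma_i'<W$, and define

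$$D_i=q^{\alpha'ti}\,q'^{\,\alpha t(M-i)}=D_0W^i,\qquad i=0,\dots,M.$$

Let $\eta=\lfloor(D_M-1)/\kappa\rfloor$, and let $h(x)$ count the violations among the conditions

$$x\equiv0\pmod{D_0},\qquad \Big\lfloor\frac{x\bmod D_i}{D_{i-1}}\Big\rfloor\in\{0,\gamma_i\}\ \ \forall i\in[M],\qquad x\equiv D_0\kappa B'T\pmod{D_0q'^{\,k}}.$$

Each modulus is a product of powers of $q$ and $q'$, and each condition confines a residue to at most two intervals. By (5), $h$ is a load form. So is the indicator $y_i$ that the $i$th floor equals $\gamma_i$.

For $0\le x<D_M$, the first two groups of conditions say that $x=D_0\sum_iy_i\gamma_iW^{i-1}$. The last condition then reads $\kappa(\sum_iv_iy_i-T)\equiv0\pmod B$. By the choice of $k$, this means $\boldsymbol y\in S$. Conversely, each $\boldsymbol y\in S$ gives a positive multiple $x$ of $\kappa$ below $D_M$ with $h(x)=0$. Composing $\boldsymbol y$ with the affine map of (F3) gives $\boldsymbol g$. □

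### A.2. Proof of Proposition 4

*Proof:* Let $r=p/q$ and $R=\{r\}$. Then $H=q$, and $c=q^4$ satisfies (4). We use a fleet of $\eta+1$ buses, with $\eta$ chosen below. By Lemma 1, route 1 receives $n\in[\eta]$ buses and route 2 receives the rest. Put $C=cn$ and $x=\kappa n=rC$. We reduce from Max-Cut in three steps.

**Step 1: scenarios.** In each scenario, one route has a single arrival at every stop. Its load stays at most $q$, so it leaves nobody behind. The other route becomes full, so $E_1=1$. We equalize route lengths across scenarios by appending stops with one arrival, which leave nobody behind because $rC'+1\le C'$ for any capacity $C'\in c[\eta]$. We use three kinds of scenario, with integers $\Lambda\ge qc\eta$.

*Price scenario.* One route has $\Lambda$ arrivals at its first stop. Then $E_2$ is a constant minus $C/\Lambda$ for route 1, and a constant plus $C/\Lambda$ for route 2.

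*Word scenario.* Route 1 is the leg of $w$, with the arrivals at its last stop replaced by $\Lambda$. By (6), the abandon rate there is

$$1-\frac{C-f_w(x)-\tau}{\Lambda},\tag{10}$$

where $\tau$ depends only on the last letter. This is at least $1-C/\Lambda$. At the first stop of a leg, $C-\bar L\ge C/q$, so the abandon rate is at most $1-C/(qc\eta)$. Hence $E_2$ equals (10).

*Pair scenario, for $p=1$.* Let $Z$ be a large integer. For $e\ge1$, take the modified leg of the word of $e$ zero offsets, with $\Lambda=Z(1-q^{-e-1})$. Here $f_w(x)=\lfloor x/q^e\rfloor$ and $\tau=q+1$. Let $\varphi_e$ be the fractional part of $x/q^e$. Since $x=C/q$, expression (10) equals

$$1-\frac{C+\psi_e}{Z},\qquad \psi_e:=\frac{\varphi_e-\tau}{1-q^{-e-1}}.$$

Concatenating the legs for $e$ and $e'$ on route 1 gives $E_2=1-(C+\min\{\psi_e,\psi_{e'}\})/Z$.

**Step 2: combining scenarios.** Let $g$ be a load form written as in (8), and let $\mathcal P$ be a list of pairs $(e,e')$, empty unless $p=1$. Use one word scenario with $\Lambda=Z/\nu_w$ for each $w\in\mathcal W'$, and one pair scenario for each element of $\mathcal P$.

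Up to a constant, the sum of their values $E_2$ is $(F(x)-\sigma C)/Z$, where $\sigma=\sum_w\nu_w+|\mathcal P|-\rho r$ and

$$F(x)=g(x)-\sum_{(e,e')\in\mathcal P}\min\{\psi_e,\psi_{e'}\}.$$

If $\sigma\ne0$, one price scenario with $\Lambda=Z/|\sigma|$ cancels the term $-\sigma C/Z$. Some $Z$ of polynomial length makes every $\Lambda$ an integer that is at least $qc\eta$. The objective of (2) is then a known constant plus $\omega F(\kappa n)/(NZ)$.

If $p\ge2$, take $\eta$ from Lemma 4 and $g=g_G$ from (9). This completes the reduction in that case.

**Step 3: the case $p=1$.** Now $\kappa=q^3$. Given $G=([m],E)$, let $s\ge3$ be least with $q^s>16q|E|$. Put $W=q^{2s}$ and $\eta=W^{m+1}/\kappa-1$.

Let $h(x)$ count the violations of the following conditions on the base-$W$ digits of $x$: digit 0 is zero, and each digit $i\in[m]$ is $q^{s-1}$ or $q^{2s-1}$. By (5), $h$ is a load form. Let $y_i$ indicate that digit $i$ is $q^{s-1}$. Every $\boldsymbol y\in\{0,1\}^m$ arises from some $n\in[\eta]$ with $h(\kappa n)=0$.

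Put $e_i=2si+s$ and $\bar e_i=2s(i+1)$. When $h(x)=0$,

$$|\varphi_{e_i}-y_i/q|\le q^{-s},\qquad |\varphi_{\bar e_i}-(1-y_i)/q|\le q^{-s}.$$

Also, $|\psi_e-(\varphi_e-\tau)|\le2\tau q^{-e-1}\le3q^{-s}$ for $e\ge s$. For each edge $ij$, put $(e_i,\bar e_j)$ and $(\bar e_i,e_j)$ in $\mathcal P$. Their two minima sum to $\mathbb I(y_i\ne y_j)/q-2\tau$, with an error of at most $8q^{-s}$.

Take $g=\Gamma h$ with $\Gamma=8\tau|E|+1$. Since $|\psi_e|\le2\tau$ for every $x$, all minimizers of $F$ have $h=0$. At points with $h=0$, the value $F$ differs from $2\tau|E|-\operatorname{cut}(\boldsymbol y)/q$ by less than $1/(2q)$. The optimal value therefore determines the size of a maximum cut. □

### A.3. Proof of Proposition 5 and Corollary 2

*Proof:* Consider any instance (3) with positive integer data. We construct a face of $\operatorname{conv}(U)$ whose points in $U$ correspond to $S$.

**Step 1: a change of variables.** We build a system in integers $x_0,\dots,x_K$ of the form

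$$x_0\ge0,\qquad d_j:=q_jx_j-p_jx_{j-1}\ge e_j\quad\forall j\in[K],$$

with $p_j/q_j\in\{2/3,1/2\}$ and $e_j\in\{-1,0,1\}$. Set $t_K=9$, and choose $t_{j-1}\in\{9,10,11\}$ with $p_jt_{j-1}\equiv e_j\pmod{q_j}$. The substitution $L_{j+1}=x_j+t_j$ turns the system into the lower inequalities of $U$, with $\lambda_1=t_0$ and

$$\lambda_{j+1}=t_j-(p_jt_{j-1}-e_j)/q_j\in[11].$$

Let $s$ be least with $2^s>T+\sum_iv_i$. Put $k=2s+1$ and $C=3^{kM+s}+11$. The chain consists of one test block followed by $M$ item blocks. Below, to *tighten* an inequality means to pass to the face on which it holds with equality.

**Step 2: the test block.** The first $s$ steps have rate $2/3$. Let $T_s=T$, $T_{j-1}=\lfloor3T_j/2\rfloor$, and $e_j=3T_j-2T_{j-1}\in\{0,1\}$. Tighten all $s$ inequalities. The resulting equations say that $x_j-T_j=2^j3^{s-j}v$ for $0\le j\le s$ and some integer $v$. So they can be solved for $x_0,\dots,x_{s-1}$ exactly when $x_s\equiv T\pmod{2^s}$. Along their solutions, $x_0\ge0$ holds if and only if $x_s\ge0$.

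**Step 3: the item blocks.** For item $i$, choose $\gamma_i\in[2^s]$ with $3^{k(i-1)}\gamma_i\equiv v_i\pmod{2^s}$. Let $g_0=\gamma_i$, let $g_j$ be the integer nearest to $2g_{j-1}/3$, and put $\sigma_j=3g_j-2g_{j-1}\in\{-1,0,1\}$. The sequence $g_j$ is nonincreasing, and

$$1\le g_j\le1+(2/3)^j(g_0-1).$$

Hence $g_{k-1}=g_k=1$ and $\sigma_k=1$.

Index the variables of the block locally as $z_0,\dots,z_{2k}$, where $z_0$ is the last variable of the previous block. The first $k$ steps have rate $2/3$, and the last $k$ have rate $1/2$. The lower bounds are

$$e_j=\min\{\sigma_j,0\}\ \ (j\le k),\qquad e_{k+1}=-1,\qquad e_j=0\ \ (j>k+1).$$

We tighten inequalities in the following order.

(a) Tighten $d_j\ge0$ for $j>k+1$. With $u=z_{2k}$, this gives $z_{k+1}=2^{k-1}u$.

(b) The sum $d_k+d_{k+1}=2(z_k-z_{k-1}+z_{k+1})$ is even and at least $-1$, so it is nonnegative. Tighten this inequality. Then $y_i:=d_k=-d_{k+1}\in\{0,1\}$ and $z_k=2^ku+y_i$.

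(c) For $j=k,\dots,1$, suppose that

$$z_j=2^j3^{k-j}u+g_jy_i.\tag{11}$$

Then $d_j\equiv z_j\equiv\sigma_jy_i\pmod2$, while $d_j\ge\min\{\sigma_j,0\}\ge\sigma_jy_i-1$. So $d_j\ge\sigma_jy_i$ is valid on the current face. Tightening it gives (11) for $j-1$.

We conclude that $z_0=3^kz_{2k}+\gamma_iy_i$. Conversely, for every integer $u$ and every $y_i\in\{0,1\}$, these formulas satisfy all inequalities of the block.

**Step 4: the final face.** Chaining the item blocks gives

$$x_s=3^{kM}x_K+\sum_{i\in[M]}3^{k(i-1)}\gamma_iy_i.$$

The sum is less than $3^{kM}$ and $x_s\ge0$, so $x_K\ge0$. Tighten this inequality too. Now $x_s\equiv\sum_iv_iy_i\pmod{2^s}$, so the test block can be satisfied exactly when $\boldsymbol y\in S$. Each $\boldsymbol y\in S$ determines one point. It satisfies $0\le x_j\le3^{kM+s}$ for all $j$, and hence the capacity bound.

Thus the affine map $\boldsymbol L\mapsto\boldsymbol y$ sends the final face onto $\operatorname{conv}(S)$. Facts (F2) and (F3) give the size bound.

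Let $h_1,\dots,h_I\ge0$ be the inequalities that we tightened, in order. Each $h_i$ is affine, integer-valued on $U$, and nonnegative on the points of $U$ where the earlier ones vanish. Since $0\le L_j\le C$, we can compute a bound $\Theta$ on all $|h_i|$ over $U$. Then $\sum_i(\Theta+1)^{I-i}h_i$ is nonnegative on $U$ and vanishes exactly on the final face. Its minimum is zero if and only if $S\ne\emptyset$. This proves Proposition 5 and Corollary 2(i).

**Step 5: the feasibility version.** Treat each $d_j$ as a variable, with the equation $q_jx_j-p_jx_{j-1}-d_j=0$. Impose $0\le x_j\le C$ and $x_K=0$, and fix $d_j=e_j$ in the test block and in (a). In each item block, require

$$-1\le d_{k+1}\le0,\qquad \min\{\sigma_j,0\}\le d_j\le\max\{\sigma_j,0\}\quad\forall j\le k.$$

The even numbers $d_k+d_{k+1}$ in (b) and $d_j-\sigma_jy_i$ in (c) now have absolute value at most 1, so they vanish. The points of Step 4 satisfy all of these bounds. Hence the system is feasible exactly when $S\ne\emptyset$, which proves Corollary 2(ii). □
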